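# Gaussian equivalence for maximum likelihood reductions with many binary predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based sufficient reductions for mixed predictors require fitting an Ising model to the $q$ binary predictors in each response class. The fit has about $q^2/2$ parameters and no closed form. We determine the maximum likelihood estimator when the class size $n$ is proportional to $q$. In normalized trace norm, its error for the interaction matrix is the off-diagonal part of $\Sigma^{-1}-\widehat\Sigma^{-1}$, exactly as if the binary predictors were normal. This holds for every Ising model with bounded main effects that satisfies Dobrushin's condition, once $n/q$ exceeds a constant. For independent balanced predictors it holds for every ratio above one. We obtain exact limits for the bias, the Kullback–Leibler risk and the likelihood ratio, and show that the chi-squared likelihood ratio test for dimension rejects a true hypothesis with probability tending to one. For rare binary traits the equivalence breaks down, and we locate the breakdown up to an asymptotic factor of two.

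## 1 Introduction

Questionnaires, symptom checklists and mutation panels record many binary variables alongside continuous measurements. The classical description of such data is the location model of Olkin and Tate (1961). Bura et al. (2021) combined a model of this type with the Ising model of Cheng et al. (2014) and with inverse regression (Cook, 2007). They identified the minimal sufficient reduction of the predictors and derived the limit law of its maximum likelihood estimator (MLE) for a fixed number of predictors.

Their motivation is high-dimensional, and there the binary predictors are the obstacle. The continuous part of the likelihood is a normal linear model with exact distribution theory. The binary part involves a sum over $2^q$ cells, and when $n$ is proportional to $q$ it has far more parameters than observations.

Likelihood theory with growing dimension (Portnoy, 1988) does not reach this regime. Exact proportional asymptotics are known for normal covariance matrices (Bai et al., 2009) and for logistic regression (Sur and Candès, 2019). For Ising models, replica calculations describe estimators that treat one variable at a time (Bachschmid-Romano and Opper, 2017). Bogdan et al. (2021) and Skalski and Stroiński (2025) study when the full MLE exists. The inverse covariance matrix is the mean-field approximation to the interactions (Kappen and Rodríguez, 1998), and a log-determinant appears in the formal expansion of Sessak and Monasson (2009). We know of no earlier determination of the MLE itself in this regime.

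In this paper we prove that the MLE $\widehat J$ of the interaction matrix $J$ satisfies
$$\widehat J-J\approx\operatorname{off}\big(\Sigma^{-1}-\widehat\Sigma^{-1}\big),$$
where $\Sigma$ and $\widehat\Sigma$ are the population and sample covariance matrices and $\operatorname{off}$ sets the diagonal to zero. The fitted interactions need not be weak. For balanced independent predictors the formula holds for all $n/q\to\alpha>1$, while the limiting spectrum of $\widehat J$ has width $4\alpha^{3/2}/(\alpha-1)^2$.

The proof shows that many binary vectors lie close to random linear combinations of the observations, and that these vectors reproduce the sample covariance. It borrows several ideas: a second moment computation for projections of a random sample (Montanari and Zhou, 2022), Lindeberg's exchange, the use of concentration to strengthen a weak second moment bound (Frieze, 1990), and the use of many replicas to obtain uniform estimates (Subag, 2018).

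Section 2 describes the model. Section 3 gives the main theorem and its consequences for the reduction, Section 4 treats the test for dimension, and Section 5 discusses what remains open. Proofs are in the appendices.

## 2 The Model

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. Also $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\phi_V$ is the $N(0,V)$ density, and "whp" means with probability tending to one. Binary variables are coded as $\pm1$.

### 2.1 Mixed predictors and their reduction

Let $Y\in\{0,\dots,r\}$, $X\in\mathbb R^p$ and $H\in\{-1,1\}^q$. For a categorical response, the model of Bura et al. (2021) is
$$X\mid(H,Y=y)\sim N(a_y+\beta H,\Delta),\qquad P(H=x\mid Y=y)\propto\exp\big(\theta_y\cdot x+\tfrac12x^TJ_yx\big),\tag{1}$$
with $J_y$ symmetric and zero on the diagonal. Their reduction is a basis for the span of
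$$R_y=(a_y-a_0)^T\Delta^{-1}(X-\beta H)+(\theta_y-\theta_0)\cdot H+\tfrac12H^T(J_y-J_0)H,\qquad y=1,\dots,r.\tag{2}$$
The likelihood factors into a normal linear model and one Ising likelihood per class. We therefore begin with a single class.

### 2.2 The distribution of $H$ within a class

Let $H_1,\dots,H_n$ be independent draws from an Ising law $\mu$ with parameters $(\theta,J)$, mean $m$ and covariance $\Sigma$. The law may depend on $q$. We assume Dobrushin's condition and bounded main effects:
$$\max_j\sum_k|J_{jk}|\le\omega\le\bar\omega<1,\qquad\|\theta\|_\infty\le\bar\theta.\tag{3}$$
Let $\sigma\ge1$ be a constant such that, for all $q$ and $v$,
$$E\exp\{v\cdot\Sigma^{-1/2}(H-m)\}\le\exp(\sigma^2|v|^2/2).\tag{4}$$
Such a constant exists under (3), and it can be taken to tend to one as $\omega,\bar\theta\to0$; see (F1) and (F2) in Appendix B. The likelihood is maximized over all Ising laws, without using (3).

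## 3 Reduction Estimators and their Limits

### 3.1 The maximum likelihood estimator

For $\alpha>1$ define
$$\Lambda(\alpha)=\tfrac12\{1+(\alpha-1)\log(1-1/\alpha)\},\qquad\kappa(\alpha)=4\alpha\Lambda(\alpha)=\sum_{k\ge0}\frac{2\alpha^{-k}}{(k+1)(k+2)}.$$

**Theorem 1.** *There is a constant $C_0=C_0(\bar\omega,\bar\theta)$ with the following property. Assume (3) and (4), and let $q\to\infty$ and $n/q\to\alpha<\infty$ with*
$$\sqrt\alpha>\sigma+C_0\omega.\tag{5}$$
*Then whp the MLE $\widehat\mu$, with interaction matrix $\widehat J$, exists. In probability,*
$$\frac1q\big\|\widehat J-J-\operatorname{off}(\Sigma^{-1}-\widehat\Sigma^{-1})\big\|_*\to0,\tag{6}$$
$$\frac1{nq}\sum_{i=1}^n\log\frac{\widehat\mu(H_i)}{\mu(H_i)}\to\Lambda(\alpha),\tag{7}$$
$$\frac1q\mathrm{KL}(\mu\|\widehat\mu)\to\frac1{2(\alpha-1)}-\Lambda(\alpha).\tag{8}$$
*The same limits hold for the maximizer $\widehat J_R$ over interaction matrices of operator norm at most $R$, for every sufficiently large constant $R$. For $\widehat J_R$, (6) also holds with $\|\cdot\|_F^2$ in place of $\|\cdot\|_*$.*

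The limits (7) and (8) do not depend on $\theta$ or $J$. By (7), twice the log-likelihood ratio is asymptotically $\kappa(\alpha)$ times the number of parameters. This factor increases from 1 to 2 as $\alpha$ decreases to one.

**Corollary 2.** *Under the assumptions of Theorem 1:*

*(a) For deterministic symmetric $W$ with zero diagonal and bounded operator norm,*
$$\langle W,\widehat J-J\rangle=-\frac{\langle W,\Sigma^{-1}\rangle}{\alpha-1}+o_P(q).$$

*(b) If $\mu$ is uniform, (5) holds for every $\alpha>1$. The spectral distribution of $\widehat J$ converges to the law of $\alpha/(\alpha-1)-1/\lambda$, where $\lambda$ has the Marchenko–Pastur law with ratio $1/\alpha$. Moreover $\|\widehat J_R\|_F^2/q\to\alpha^2/(\alpha-1)^3$.*

For example, suppose the predictors form independent pairs with interaction $j$ and no main effects. The average fitted interaction within pairs then tends to $j+\sinh(2j)/\{2(\alpha-1)\}$.

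The range in (b) cannot be extended below one. If $n\le q$, the sample lies on a hyperplane, and subtracting the square of its equation from the exponent always increases the likelihood.

**Table 1.** Exact limits divided by their classical approximations, for uniform $\mu$.

| $\alpha$ | 1.25 | 2 | 5 | 10 |
|---|---|---|---|---|
| Log-likelihood ratio | 1.49 | 1.23 | 1.07 | 1.04 |
| Kullback–Leibler risk | 8.51 | 2.77 | 1.43 | 1.19 |
| Squared error of $\widehat J_R$ | 125 | 8 | 1.95 | 1.37 |

### 3.2 Rare binary predictors

Some condition of the form (5) is necessary.

**Proposition 3.** *Let the predictors be independent with $P(H_{ij}=1)=\pi<1/2$, and let $h(\pi)$ be the binary entropy in nats. Then (6)–(8) hold if*
$$\alpha>\sigma_\pi^2=\frac{1-2\pi}{2\pi(1-\pi)\log\{(1-\pi)/\pi\}}.$$
*If $\alpha>1$ and $\Lambda(\alpha)>h(\pi)$, no fitted law satisfies (7). This is the case whenever $1<\alpha<1/\{4h(\pi)\}$.*

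Since $\sigma_\pi^2\sim1/\{2h(\pi)\}$ as $\pi\to0$, the two ranges are asymptotically a factor of two apart.

### 3.3 The estimated reduction

We condition on the class sizes $n_y$ and keep $r$ fixed.

**Corollary 4.** *Suppose each class in (1) satisfies the assumptions of Theorem 1, with $n_y/q\to\alpha_y$. Up to $o_P(q)$ in trace norm, the estimated interaction coefficients of (2) are*
$$\widehat J_y-\widehat J_0=\operatorname{off}\big(\widehat\Sigma_0^{-1}-\widehat\Sigma_y^{-1}\big)+\operatorname{off}\big(J_y+\Sigma_y^{-1}-J_0-\Sigma_0^{-1}\big).$$

The first term is the coefficient matrix of normal quadratic discriminant analysis applied to $H$. The second is deterministic. It vanishes when the binary predictors are independent within classes, or when they are independent of $Y$.

## 4 Tests for Dimension

Sequential testing for the dimension $d$ of the reduction starts from $d=0$, which states that $(X,H)$ is independent of $Y$. Let $T_n$ be twice the log-likelihood ratio for this hypothesis in (1). Its nominal degrees of freedom are $\mathrm{df}=r\{p+q(q+1)/2\}$.

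**Corollary 5.** *In the setting of Corollary 4, suppose that $d=0$ and $\limsup(p+q)/\sum_yn_y<1$. Then, in probability,*
$$\frac{T_n}{\mathrm{df}}\to\frac1r\Big\{\sum_{y=0}^r\kappa(\alpha_y)-\kappa\Big(\sum_{y=0}^r\alpha_y\Big)\Big\}>1.$$
*Hence the chi-squared test rejects whp at every fixed level.*

## 5 Discussion

In the proportional regime, the sampling error of the Ising fit is that of a normal covariance model, provided the predictors are not too rare. Normal-theory corrections for bias and optimism therefore apply to the binary part of the reduction.

The results have limits. The trace norm in (6) leaves room for $o(q)$ exceptional eigenvalues, so we obtain squared error only for $\widehat J_R$. The limits are of first order: Corollary 5 shows that the usual calibration fails but does not supply a new one. The theorem concerns the full likelihood, and not the nodewise logistic fits that Bura et al. (2021) use for computation. Continuous responses, dependence beyond (3) and the exact boundary in Proposition 3 are not settled here.

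## Appendix A. Proofs for Sections 3 and 4

We use Theorem 1 and the notation and facts of Section B.1. Corollary 4 follows by applying (6) to each class.

### Proof of Corollary 2

Let $G=(\tilde S+tI)^{-1}$ with $t>0$, and let $W'$ be deterministic with bounded norm. Expanding $I=G(\tilde S+tI)$ and using the Sherman–Morrison formula and (F3) gives
$$\operatorname{tr}W'=\operatorname{tr}(W'G)\{t+(1+\operatorname{tr}G/n)^{-1}\}+o_P(q).$$
Let $t\downarrow0$, using (F5). Then $\operatorname{tr}(W'\tilde S^{-1})=\frac\alpha{\alpha-1}\operatorname{tr}W'+o_P(q)$. Taking $W'=\Sigma^{-1/2}W\Sigma^{-1/2}$ proves (a).

For (b), take $\sigma=1$ and $\omega=0$. The number $n/(S^{-1})_{jj}$ is the squared distance from column $j$ of $U$ to the span of the other columns, which are independent of it. Hence $(S^{-1})_{jj}\to\alpha/(\alpha-1)$ uniformly in $j$. The claims follow from (6) and $\operatorname{var}(1/\lambda)=\alpha^2/(\alpha-1)^3$. ∎

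### Proof of Proposition 3

Here $\omega=0$, and (4) holds with $\sigma_\pi$ by the inequality of Kearns and Saul (1998). For the converse, probabilities are at most one, so the left side of (7) is at most $-(nq)^{-1}\sum_i\log\mu(H_i)\to h(\pi)$. Finally, $\Lambda(\alpha)\ge1/(4\alpha)$. ∎

### Proof of Corollary 5

Apply (7) to each class and to the pooled sample. The binary part of $T_n$ equals $\frac12q^2\{\sum_y\kappa(\alpha_y)-\kappa(\sum_y\alpha_y)\}+o_P(q^2)$.

With $n=\sum_yn_y$, the normal part is $-n$ times the logarithm of Wilks' statistic. Given the design, that statistic is a product of $r$ beta variables with parameters $(n-p-q)/2+O(1)$ and $p/2$. The normal part is therefore $O_P(n)$. The limit exceeds one because $\kappa$ is decreasing and greater than one. ∎

## Appendix B. Proof of Theorem 1

### B.1 Notation and known facts

For $x\in\{-1,1\}^q$ put $u=x-m$ and $z=\Sigma^{-1/2}u$, and let $x^j$ be $x$ with coordinate $j$ flipped. The sample gives vectors $u_i,z_i$ and averages $E_n$. Let $U$ have rows $u_i$, and put
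$$S=U^TU/n,\qquad\tilde S=\Sigma^{-1/2}S\Sigma^{-1/2},\qquad\Phi(v)=\log E_\mu e^{v\cdot u}.$$
Let $S^+$ and $\Sigma^+$ be the second moment matrices of $(1,u)$ under the sample and under $\mu$, with the constant coordinate indexed by $0$.

Constants $c,C$ may depend on the constants in Theorem 1, but not on $q$ or on the parameters $L,\varepsilon,\eta,K$ below. Those in (F1)–(F4) depend only on $\bar\omega,\bar\theta$.

**(F1)** Let $x$ have any Ising law with parameters $(\theta',J')$, and let $t=\|J'\|+1$. Given $\chi=\theta'+(J'+tI)x+N(0,J'+tI)$, the coordinates of $x$ are independent with means $\tanh\chi_j$, by Bayes' formula. For $\mu$, each $\chi_j$ has bounded second moment, so $\Sigma\succeq cI$. Also $|m_j|\le1-c$.

**(F2)** Under the first condition in (3), with arbitrary main effects, $\sum_{k\ne j}|\operatorname{cov}(x_j,x_k)|\le C\omega$ (Föllmer, 1982). Hence $\nabla^2\Phi\preceq(1+C\omega)I$, $\|\nabla\Phi(v)\|_\infty\le C\|v\|_\infty$ and $\|\operatorname{off}\Sigma^{-1}\|\le C\omega$.

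**(F3)** The laws $\mu$ and $\mu^{\otimes n}$ satisfy dimension-free logarithmic Sobolev and convex concentration inequalities (Götze et al., 2019; Adamczak et al., 2019). Thus, with $|\nabla f|^2=\sum_j\{f(x)-f(x^j)\}^2$,
$$\operatorname{var}f\le CE|\nabla f|^2,\qquad\log Ee^{f-Ef}\le C\max|\nabla f|^2,$$
and convex 1-Lipschitz functions satisfy $P(|f-Ef|>t)\le2e^{-ct^2}$. By Adamczak (2015), it follows that
$$P(|u^TAu-\langle A,\Sigma\rangle|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.$$
The same holds with $u$ replaced by $\sum_ia_iu_i$, $|a|=1$.

**(F4)** $|\Phi(v)-\frac12v^T\Sigma v|\le Cq\|v\|_\infty^3$. Indeed, the partition function has no zeros when the main effects have imaginary parts at most $(1-\bar\omega)^2/10$ in modulus (Barvinok and Barvinok, 2021, Theorem 1.1). So $t\mapsto\Phi(tv)$ is analytic, with real part at most $Cq$, for $|t|\,\|v\|_\infty\le c$. The Borel–Carathéodory inequality gives the claim for small $\|v\|_\infty$, and (F2) gives it otherwise.

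**(F5)** The Marchenko–Pastur law holds for isotropic vectors with $\operatorname{var}(z^TAz)=o(q^2)$ for bounded $A$ (Bai and Zhou, 2008). The least eigenvalue is at least $(1-\alpha^{-1/2})^2-o_P(1)$ under the weak tail projection property of Chafaï and Tikhomirov (2018). This requires uniformly integrable squared marginals, and $|Pz|^2\le k+o_P(k)$ uniformly over projections $P$ of rank $k\to\infty$.

By (F3), these results apply to $z$, and to $(1,z)$ multiplied by a random sign. Hence whp $S^+\succeq cI$, and
$$\frac{\log\det\tilde S}q\to-2\Lambda(\alpha),\qquad\frac{\operatorname{tr}\tilde S}q\to1,\qquad\frac{\operatorname{tr}\tilde S^{-1}}q\to\frac\alpha{\alpha-1}.$$
In particular, whp $\widehat\Sigma^{-1}-S^{-1}$ has rank at most one and bounded norm.

**(F6)** For each $\varepsilon>0$ there is $\delta>0$ such that, outside an event of probability $e^{-c(\varepsilon)q}$, we have $\|S\|\le C$ and
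$$\|U_{I,T}\|\le\varepsilon\sqrt n,\qquad\|(z_i)_{i\in I}\|^2\le(1+\varepsilon)q,\qquad\|(S^+-\Sigma^+)_{\{0\}\cup T}\|\le\varepsilon$$
for all sets $I$ of observations and $T$ of coordinates of size at most $\delta q$. The last matrix is a principal submatrix. This follows from (F3) and a union bound over nets of sparse unit vectors.

### B.2 Auxiliary lemmas

Let $\gamma$ be the standard normal law on $\mathbb R^n$, and put $y(g)=U^Tg/\sqrt n$. Given the sample, $y(g)\sim N(0,S)$. Let $\xi$ have density
$$f_L(\xi)=\prod_{j=1}^q\frac L\pi\operatorname{sech}(L\xi_j).$$
In Lemmas 6–8, $o(q)$ denotes a term whose ratio to $q$ vanishes when first $q\to\infty$ and then $L\to\infty$.

Call a family of vectors *tame* if for each $\varepsilon$ there is $B$ such that, for large $L$ and then large $q$, every member is within $\varepsilon\sqrt q$ of $[-B,B]^q$. Multiplication by $\Sigma^{-1}$ preserves tameness. This is because $\Sigma$ has bounded row sums and polynomials in $\Sigma$ approximate $\Sigma^{-1}$ in operator norm.

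**Lemma 6.** *Fix $k$. Let $g_1,\dots,g_k\in[-L,L]^n$ have Gram matrix $G=(g_l\cdot g_{l'}/n)$, and put $P=E\prod_lf_L(y(g_l)-a_l)$.*

*(a) For large $q$, $P\le C^{kq}(\det G)^{-q/2}$.*

*(b) If the $a_l$ are tame and the spectrum of $G$ lies in a fixed compact subset of $(0,\infty)$, then uniformly $P=\phi_{G\otimes\Sigma}(a)e^{o(q)}$.*

*Proof.* Replace the rows of $U$, one at a time, by $N(0,\Sigma)$ vectors. As a function of one row $u$, the integrand is proportional to $\exp\sum_j\psi_j(u_j)$, where $\psi_j(0)=0$ and $|\psi_j^{(s)}|\le C_{L,k}n^{-s/2}$ for $s=1,2,3$. Expand
$$\sum_j\psi_j(u_j)=v\cdot u+\tfrac12\sum_j\psi_j''(0)u_j^2+O\Big(n^{-3/2}\sum_j|u_j|^3\Big).$$
Under either law of the row, the second term is within $o_P(1)$ of the same mean, the third is $o_P(1)$, and the exponential has bounded second moment. By (F4), the two expectations have ratio $1+o(1)$, uniformly in the other rows. So $P=e^{o(q)}E\phi_V(a+\xi)$, where $V=G\otimes\Sigma$ and $\xi$ has $k$ independent blocks. This proves (a).

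Jensen's inequality gives $E\phi_V(a+\xi)\ge\phi_V(a)e^{-O(q/L^2)}$. For the upper bound, choose $t$ with $\|t\|_\infty\le B$ and $|t-V^{-1}a|\le\varepsilon\sqrt q$. From $\frac12y^TV^{-1}y\ge t\cdot y-\frac12t^TVt$ we get
$$E\phi_V(a+\xi)\le\phi_V(a)e^{O(\varepsilon^2q)}Ee^{-t\cdot\xi}\le\phi_V(a)e^{O(\varepsilon^2q+B^2q/L^2)}.\qquad∎$$

Write $|z|^2-q=D+\zeta$, where $D=\sum_j(\Sigma^{-1})_{jj}(u_j^2-\Sigma_{jj})$. Since $u_j^2-\Sigma_{jj}=-2m_ju_j$, the term $D$ is linear in $u$ with bounded coefficients. For a constant $M$, define the Ising law
$$\mu^*(x)=\frac1{Z^*}\,\mu(x)\,\frac{\phi_S(u)}{\phi_\Sigma(u)}\,e^{-MD^2/q}.\tag{9}$$
Whp its parameters satisfy $\|J^*\|\le C$ and $|\theta^*|\le C\sqrt q$, and
$$\|J^*-J-\operatorname{off}(\Sigma^{-1}-\widehat\Sigma^{-1})\|_*\le C.\tag{10}$$
We will show that the MLE is close to $\mu^*$.

**Lemma 7.** *There are $C_0$ and $M$ such that, under (5), $\log Z^*\le\varepsilon q$ whp for every $\varepsilon>0$.*

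*Proof.* Suppose $cI\preceq S\preceq CI$. Given $y(g)=y$, the mean of $|g|^2$ is $y^TS^{-1}y+n-q$. Restricting to $|y-u|^2\le q/L$ therefore gives, for a constant $C_1$,
$$\phi_S(u)\le e^{o(q)}\int_{|g|^2\le C_1n}f_L(y(g)-u)\,\gamma(dg).$$

Split the integral according to $I=\{i:|g_i|>L\}$. Since $|I|\le C_1n/L^2$, the number of possible sets $I$ is $e^{o(q)}$, and the range of $g_I$ has volume at most $e^{o(q)}$. Put
$$w=n^{-1/2}\sum_{i\in I}g_iz_i,\qquad s=|g_{I^c}|^2/n.$$
By (F6), whp $\Sigma^{1/2}w$ is tame and $|g_I|^2\ge\alpha|w|^2-o(q)$. These conditions involve only the rows in $I$. Impose them and take expectations over the other rows.

By Lemma 6(a), the region $s<s_0$ contributes at most $C^qs_0^{(n-|I|-q)/2}$ to the bound for $Z^*$. This is at most one for a small constant $s_0$. Elsewhere, $s$ has density $\exp\{\frac n2(1-s+\log s)+o(q)\}$ and Lemma 6(b) applies. By Markov's inequality, it suffices to bound $\sup_wE_\mu\exp(q\Psi-MD^2/q)$ by a constant, where
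$$\Psi=a\rho-\tfrac12(\alpha+1)a^2+\psi(t),\qquad\psi(t)=\sup_{s>0}\Big\{\tfrac\alpha2(1-s+\log s)-\tfrac12\log s+\tfrac{t^2}2\big(1-\tfrac1s\big)\Big\}.$$
Here $a=|w|/\sqrt q$, $\rho=z\cdot w/(|w|\sqrt q)$ and $t=|z-w|/\sqrt q$.

Replacing $\alpha$ by one shows that $\psi(t)\le(t-1)^2/2$. If $\alpha\ge2$, the maximizer has $s\ge1/2$, where $s-1-\log s\ge(1-1/s)^2/8$. Together with $\log s\ge1-1/s$, this gives $\psi(t)\le(t^2-1)^2/\alpha$.

Put $e_z=\big||z|/\sqrt q-1\big|$, so that $|t-1|\le a+e_z$. Let $C_*$ denote constants depending only on $\bar\omega,\bar\theta$; in particular $e_z\le C_*$. For every split $\alpha=\alpha_1+\alpha_2$ into positive parts,
$$\Psi\le\frac{\rho^2}{2\alpha_1}+\frac{C_*e_z^2}{\alpha_2}.$$
For $\alpha_2\le3$, this follows from $\Psi\le a(\rho+e_z)-\alpha a^2/2+e_z^2/2$. For $\alpha_2>3$, use $\psi\le2a^2$ when $a\ge e_z$, and the second bound on $\psi$ when $a<e_z$.

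Now $e_z^2\le2(D^2+\zeta^2)/q^2$. Choose $M$ to cancel the term in $D^2$. By (4), (F2) and (F3),
$$P(\sqrt q|\rho|>t)\le2e^{-t^2/(2\sigma^2)},\qquad P(|\zeta|>t\sqrt q)\le2e^{-t^2/(C_*\omega^2)},$$
where the second bound uses $|\zeta|\le C_*\omega q$. Hölder's inequality bounds the expectation whenever $\sigma^2/\alpha_1+C_0^2\omega^2/\alpha_2<1$, for a suitable $C_0(\bar\omega,\bar\theta)$. Condition (5) provides such a split. ∎

**Lemma 8.** *Suppose $\alpha>\sigma^2$. For every $\varepsilon>0$, whp there is a law $\nu$ on $\{-1,1\}^q$ such that*

*(i) $\|E_\nu uu^T-S\|_*\le\varepsilon q$;*

*(ii) $\mathrm{KL}(\nu\|\mu)\le\{\Lambda(\alpha)+\varepsilon\}q$;*

*(iii) $\log E_\nu e^{v\cdot u}\le C|v|^2+\varepsilon q$ for all $v$.*

*Proof.* It suffices to obtain these bounds with $C\varepsilon$ in place of $\varepsilon$. Let $W$ be the random measure $\mu(x)f_L(y(g)-u)\gamma(dg)/\phi_\Sigma(u)$, restricted by
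$$\|g\|_\infty\le L,\qquad\max\big\{\big||g|^2-n\big|,\ \big||z|^2-q\big|,\ \big||u|^2-\operatorname{tr}\Sigma\big|\big\}\le q/L,\qquad\|y(g)-u\|_1\le q/\sqrt L.$$
The last restriction removes mass at most $(CL)^qe^{-q\sqrt L}$. The others have $\mu\otimes\gamma$-probability $e^{o(q)}$. By Lemma 6(b), the total mass satisfies $E|W|=e^{o(q)}$.

*Step 1: two replicas.* For two points $(x,g)$ and $(x',g')$, call $r=g\cdot g'/n$ their overlap, and put $\rho=z\cdot z'/q$. The cosine between two independent normal vectors has density proportional to $(1-r^2)^{(n-3)/2}$.

By Lemma 6(a) and $\alpha>1$, pairs whose Gram determinant is below a small constant have expected mass at most $e^{-\alpha q}$. For the other pairs, Lemma 6(b) gives the exponent $q\mathcal L+o(q)$, to be averaged over $x,x'$, where
$$\mathcal L=\frac{\alpha-1}2\log(1-r^2)+\frac{r\rho-r^2}{1-r^2}\le r\rho-\frac{\alpha r^2}2+o(1).$$
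The inequality uses $1-2r\rho+r^2\ge-o(1)$. By (4), the expected mass at overlap $r$ is at most $\exp\{-(\alpha-\sigma^2)r^2q/2+o(q)\}$.

There is a sharper bound near $r=0$. Split the tame vector $\Sigma^{-1}u'$ into a bounded part and a small part, and apply Hölder's inequality with (F4) and (F2). This gives
$$\Phi(\lambda\Sigma^{-1}u')\le q\lambda^2\{\tfrac12+\epsilon(\lambda)\}+o(q),\qquad\epsilon(\lambda)\to0\text{ as }\lambda\to0.$$
With $\lambda=r/(1-r^2)$, the expected mass at overlap $r$ is then at most $\exp\{-nr^2(1-\epsilon'(r))/2+o(q)\}$, where $\epsilon'(r)\to0$.

It follows that $E|W|^2\le e^{o(q)}$. Also, for any $\eta>0$ and all sufficiently small $\lambda$,
$$E\iint e^{\lambda g\cdot g'}\,dW\,dW\le\exp\{(\tfrac12+\eta)\lambda^2n+o(q)\}.\tag{11}$$

*Step 2: many replicas.* Let $\varepsilon_0$ be a small constant. Let $\mathcal E$ be the event that (F6) holds with $\varepsilon_0$, that $|\operatorname{tr}(S-\Sigma)|\le q/L$, and that
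$$\log\det(\tilde S+L^{-4}I)\ge-\{2\Lambda(\alpha)+1/L\}q.$$
The trace is linear in the binary data. The function $\log(s^2+L^{-4})$ is a difference of even convex Lipschitz functions, so the log-determinant is a difference of convex $C_L$-Lipschitz functions of $U$. By (F3) and (F5), $P(\mathcal E^c)\le e^{-cq}$ for large $q$.

Let $\mathcal K_r$ be the set of $k$-tuples whose overlaps all lie within $k^{-2}$ of $r$. We claim that there are constants $r_0,c>0$ such that, for large $k=k(\varepsilon)$ and then large $L$ and $q$,
$$E\big[1_{\mathcal E}W^{\otimes k}(\mathcal K_r)\big]\le e^{-ckrq},\qquad\varepsilon/2\le r\le r_0.\tag{12}$$

Use bars for averages over a tuple, so that $|\bar g|^2=n\{r+O(1/k)\}$. On $\mathcal E$ we have $v\cdot\{y(\bar g)-\bar u\}=o(q)$ for tame $v$. Applying this to $v_*=\Sigma^{-1}\bar u$ gives $|\bar z|^2\le Crq$.

Let $B_i=B_0\varepsilon_0^{-i}$, with $B_0$ a large constant. For some $i\le\varepsilon_0^{-2}$, the entries of $v_*$ with modulus in $(B_i\sqrt r,B_{i+1}\sqrt r]$ have norm at most $\varepsilon_0|v_*|$. Let $v_1$ and $v_2$ collect the entries below and above this range, and put $b=v_1^T\Sigma v_1$ and $a=v_2^T\Sigma v_2$. Since $\|v_1\|_\infty\|v_2\|_1\le C\varepsilon_0rq$, the following hold up to errors $C\varepsilon_0rq$:
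$$|\bar z|^2=a+b,\quad v_1\cdot\bar u=b,\quad v_2\cdot\bar u=a,\quad a\le nr,\quad\Phi(v_1+tv_2)\le\tfrac b2+Ct^2a\ \ (0\le t\le1).$$
The fourth relation uses $v_2\cdot y(\bar g)\le|\bar g|(v_2^TSv_2)^{1/2}$ and (F6), since $v_2$ has at most $Cq/B_0^2$ nonzero entries. The fifth uses (F2) and (F4), with $r_0$ small.

Choose $t$ to be a small constant, and $\varepsilon_0$ much smaller. Then $v=v_1+tv_2$ satisfies
$$\tfrac12|\bar z|^2-\tfrac12nr\le v\cdot\bar u-\Phi(v)-crq.\tag{13}$$
After decreasing $c$, we may take $v$ from a deterministic net of size $(C/\varepsilon)^q$. Thus (13) and $|\bar z|^2\le Crq$ are conditions on $x_1,\dots,x_k$ alone. Keep them and drop $1_{\mathcal E}$.

The Gram matrix is $G=(1-r)I+r\mathbf1\mathbf1^T+O(1/k)$ in operator norm. Hence
$$\log\det G\le-kr+O(\log k),\qquad G^{-1}\succeq\frac{I-\mathbf1\mathbf1^T/k}{1-r}-O(1/k)I.$$
The Wishart density contributes $(\det G)^{n/2}e^{O(q)}$. Combining this with Lemma 6(b), the exponent per replica is at most
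$$-\frac{(n-q)r}2+\frac{|\bar z|^2-rq}{2(1-r)}+O\Big(\frac{q\log k}k\Big)=\frac{|\bar z|^2-nr}2+O\Big(r^2q+\frac{q\log k}k\Big).$$
Since $E_{\mu^{\otimes k}}e^{k\{v\cdot\bar u-\Phi(v)\}}=1$, using (13) and summing over the net proves (12).

*Step 3: a good sample, and (iii).* By the Paley–Zygmund inequality, $|W|\ge e^{-o(q)}$ with probability at least $e^{-o(q)}$. Markov's inequality lets us also require, with a further factor $e^{o(q)}$, any fixed finite collection of the bounds in Steps 1 and 2. So with probability at least $e^{-o(q)}$, the event $\mathcal E$ holds and those bounds hold for $\Pi=W/|W|$. Fix such a sample, and let $\nu$ be the $x$-marginal of $\Pi$.

Let $\mathcal A=\{g\cdot v\ge\tau\sqrt n\}$, where $|v|=1$ and $\sqrt\varepsilon\le\tau\le2$. Suppose that $\Pi(\mathcal A)\ge e^{-c'q}$ for a small constant $c'$. By Step 1, any fixed number of independent draws from $\Pi(\cdot\mid\mathcal A)$ have all overlaps in $[-r_0/2,r_0/2]$ with probability at least $1/2$.

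Round the overlaps to multiples of $k^{-2}$. By Ramsey's theorem, sufficiently many draws contain $k$ with a common rounded overlap $r$. Since $|\bar g|^2\ge\tau^2n$, we have $r\ge\tau^2/2$. Hence $\Pi^{\otimes k}(\mathcal K_r)\ge c_k\Pi(\mathcal A)^k$ for some such $r$, and (12) applies.

In all cases, $\Pi(\mathcal A)\le e^{-c\tau^2q}$. Integration gives $\log E_\Pi e^{v\cdot g}\le C|v|^2+C\varepsilon q$ for all $v$, and the same bound for $y(g)$. To pass to $u$, note that the entries of $v$ exceeding one in modulus contribute at most $2|v|^2$ to $v\cdot u$. For the other entries use $\|y(g)-u\|_1=o(q)$. This proves (iii).

*Step 4: proof of (i).* Let $g\sim\Pi$, and let $p_t$ be the density of $\sqrt t\,g+\sqrt{1-t}\,N$, with $N$ independent and standard normal. A Gaussian integral gives
$$\int\frac{p_t^2}{\phi_I}=(1-t^2)^{-n/2}\iint\exp\frac{2t\,g\cdot g'-t^2(|g|^2+|g'|^2)}{2(1-t^2)}\,d\Pi\,d\Pi.$$
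By (11), the logarithm is at most $2\eta t^2n$ for a small fixed $t$. This logarithm bounds $\mathrm{KL}(p_t\|\phi_I)$ from above.

Let $\lambda_i$ be the eigenvalues of $\Omega=E_\Pi gg^T-I$. The maximum entropy property of the normal law gives
$$\mathrm{KL}(p_t\|\phi_I)\ge\tfrac12\sum_i\{t\lambda_i-\log(1+t\lambda_i)\}\ge\tfrac{t^2}4\sum_{\lambda_i<0}\lambda_i^2.$$
Since $\operatorname{tr}\Omega=o(q)$, we obtain $\|\Omega\|_*\le C\sqrt\eta\,q$. Hence $\|E_\Pi yy^T-S\|_*\le C\sqrt\eta\,q$ for $y=y(g)$. Also
$$E_\Pi|y-u|^2=E_\Pi\{|y|^2-|u|^2-2u\cdot(y-u)\}\le C\sqrt\eta\,q.$$
This proves (i) for small $\eta$.

*Step 5: proof of (ii).* Let $y'=y(g)+L^{-2}\Sigma^{1/2}N'$, with $N'$ independent and standard normal, and let $S'=S+L^{-4}\Sigma$. The expected change in $\log f_L(y-u)$ when $y$ is replaced by $y'$ is at most $Cq/L$.

The law of $(x,g,N')$ therefore has relative entropy at most $o(q)$ with respect to the measure $\mu(x)f_L(y'-u)\gamma(dg)\phi_I(N')dN'/\phi_\Sigma(u)$. Project to $(x,y')$, under which $\gamma(dg)\phi_I(N')dN'$ becomes $\phi_{S'}(y')dy'$. Since $\mu(x)f_L(y'-u)dy'$ is a probability measure with marginal $\mu$, data processing gives
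$$\mathrm{KL}(\nu\|\mu)\le E\log\frac{\phi_{S'}(y')}{\phi_\Sigma(u)}+o(q).$$
Now $E\,y'^TS'^{-1}y'\ge q-\|\Omega\|_*$ and $|z|^2=q+o(q)$. The log-determinant bound in $\mathcal E$ gives (ii).

*Step 6: high probability.* The set of laws satisfying (ii) and (iii) does not depend on the sample. The trace norm distance from $S$ to their second moment matrices changes by at most $8q/n$ when one observation is replaced. We have shown that this distance is at most $C\varepsilon q$ with probability at least $e^{-o(q)}$. For large $L$, McDiarmid's inequality shows that it is at most $2C\varepsilon q$ whp. ∎

The function $\log(\mu^*/\mu)$ is a constant plus a quadratic form in $u$ whose matrix has bounded norm. By (F5), its sample mean is $q\Lambda(\alpha)-\log Z^*+o_P(q)$. Lemma 8 therefore gives $0\le\mathrm{KL}(\nu\|\mu^*)\le\log Z^*+C\varepsilon q$. With Lemma 7, we obtain
$$\log Z^*=o_P(q),\qquad\mathrm{KL}(\nu\|\mu^*)\le C\varepsilon q\ \text{ whp}.\tag{14}$$
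In particular, $\mu^*$ satisfies (7) and (8), by (9) and (F5).

Every Ising law is proportional to $\mu^*e^Q$, where $Q(x)=b\cdot u+\frac12u^TFu$ and $F$ is symmetric with zero diagonal. Its average log-likelihood is that of $\mu^*$ minus the convex function
$$\Gamma(Q)=\log E_{\mu^*}e^Q-E_nQ.$$

Let $\mathcal Q=\{Q:\|F\|_*+|b|\le q\}$, and fix a small $\eta>0$. The integral over $K>0$ of the number of eigenvalues of $F$ exceeding $K$ in modulus is $\|F\|_*$, whereas $\int^\infty dK/(K\log K)$ diverges. So there is $K_\eta$ such that each $Q\in\mathcal Q$ admits $K\in[1/\eta,K_\eta]$ for which this number is at most $\eta q/(K\log K)$.

Write $F=A+B$, where $A$ is the spectral part with these eigenvalues. Let $\mathcal U$ be the span of $b$ and the range of $A$, and put $\delta=2\eta/(K\log K)$. For large $q$,
$$\dim\mathcal U\le\delta q,\qquad\|B\|\le K,\qquad|A_{jj}|\le K,\qquad K\delta\log(K/\delta)\le C\eta.\tag{15}$$
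We write $o_\eta$ for quantities that tend to zero with $\eta$, uniformly over $\mathcal Q$.

**Lemma 9.** *Put $Q_A(h)=b\cdot(h-m)+\frac12(h-m)^TA(h-m)$. Whp, for every $Q\in\mathcal Q$ there is a random $h\in[-1,1]^q$ such that $\log Ee^{v\cdot(h-m)}\le C|v|^2+C$ for all $v$, and*
$$EQ_A(h)\ge E_nQ_A+c(\|A\|_*+|b|)-o_\eta q.$$

*Proof.* Choose a constant $\vartheta>0$ such that $\mathcal C=(S^+-\vartheta\Sigma^+)/(1-\vartheta)\succeq cI$. We construct $h'$ and $h''$ that satisfy the exponential moment bound and
$$EQ_A(h')\ge\frac{E_nQ_A-\vartheta E_\mu Q_A}{1-\vartheta}-o_\eta q,\qquad EQ_A(h'')\ge E_\mu Q_A+c(\|A\|_*+|b|)-o_\eta q.$$
Their mixture with weights $1-\vartheta$ and $\vartheta$ proves the lemma.

*Construction of $h'$.* Let $P_{\mathcal U}$ be the projection onto $\mathcal U$, and let $T=\{j:(P_{\mathcal U})_{jj}>\sqrt\delta\}$, so that $|T|\le\sqrt\delta\,q$. Let $P$ project onto the eigenvectors of $(P_{\mathcal U})_{T^cT^c}$ with eigenvalues above $\delta^{1/4}$. Then
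$$P_{jj}\le\delta^{1/4},\qquad\|P_{\mathcal U}-P_{\mathcal U}(I_T\oplus P)\|\le\delta^{1/8}.$$

Replace the $\{0\}\cup T$ block of $\mathcal C$ by that of $\Sigma^+$. By (F6), this changes $\mathcal C$ by $o_\eta$ in norm. Take $x\sim\mu$ and $V_T=u_T$. Define $V_{T^c}$ by linear regression on $(1,u_T)$ plus independent normal noise, so that $(1,V)$ has the modified second moment matrix. The regression and noise matrices have bounded norms.

Let $\psi$ be smooth with bounded derivatives, with $\psi(t)=t$ for $|t|\le c_1$ and $|\psi|\le2c_1$. Apply it to each coordinate, and put
$$e=\psi(PV_{T^c})-PV_{T^c},\qquad h'-m=(u_T,\ PV_{T^c}+e-Ee).$$
Each coordinate of $PV_{T^c}$ has second moment at most $C\delta^{1/4}$. So $h'$ lies in the cube when $c_1$ and $\eta$ are small.

We claim that $\operatorname{var}(v\cdot e)\le C\delta^{1/4}|v|^2$. Apply the Poincaré inequality to $x$ and to the noise. The first-order terms are at most $C\sum_jv_j^2E(PV_{T^c})_j^2$, because $|\psi'(t)-1|\le C|t|$. If $R$ is the coefficient matrix of $u_T$ in $PV_{T^c}$, the remainders are at most $C\sum_k(\sum_j|v_j|R_{jk}^2)^2$. The matrix $(R_{jk}^2)$ has row sums at most $C\delta^{1/4}$ and bounded column sums, which proves the claim.

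Consequently the second moment matrices of $(1,P_{\mathcal U}(h'-m))$ and $(1,P_{\mathcal U}V)$ differ by $o_\eta$ in operator norm. This gives the inequality for $h'$. The same expansion bounds the squared gradient of $v\cdot h'$ by $C|v|^2$ everywhere. Since $|Eh'-m|\le C$, (F3) and Gaussian concentration give the exponential moment bound.

*Construction of $h''$.* If $|b|\ge C\|A\|_*$ with $C$ large, take $h''=m+c_1b/|b|$.

Otherwise let $R=\operatorname{off}(\operatorname{sign}A)$, where the sign acts on eigenvalues. Let $\chi$ be as in (F1) for $\mu$, and let $N\sim N(0,I+sR)$ be independent of it. Put $d_j=c_2\,1\{|\chi_j|\le C_2\}$, with $c_2=1-\tanh C_2$. Given $\chi$ and $N$, let $h''$ have independent $\pm1$ coordinates with means $\tanh\chi_j+d_j\sin N_j$.

Then $Eh''=m$, and $\operatorname{cov}(h'')-\Sigma$ has entries $E(d_jd_k)e^{-1}\sinh(sR_{jk})$. Entrywise products are submultiplicative in operator norm, so the entrywise $\sinh(sR)$ is $sR+O(s^3)$. Entrywise multiplication by $E(d_jd_k)/c_2^2$ changes a matrix by at most $3\max_jP(|\chi_j|>C_2)$ times its norm. For small $s$ and large $C_2$, therefore,
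$$EQ_A(h'')-E_\mu Q_A\ge c\big(\langle A,R\rangle-\tfrac12\|A\|_*\big)\ge c\big(\tfrac12\|A\|_*-K\delta q\big),$$
where the last step uses (15).

For the exponential moment bound, apply Hoeffding's lemma given $(\chi,N)$, Gaussian concentration given $\chi$, and Jensen's inequality to $\tanh\chi=E(x\mid\chi)$. ∎

**Lemma 10.** *Whp, every $Q\in\mathcal Q$ satisfies $\Gamma(Q)\ge c(\|A\|_*+|b|)-o_\eta q$.*

*Proof.* Take $x\sim\nu$ from Lemma 8 with $\varepsilon=\eta/K_\eta$, and independently $h$ from Lemma 9. Let $w$ be the nearest point to $x$ in $[-1,1]^q\cap(h+\mathcal U^\perp)$.

There is a Lagrange multiplier $v\in\mathcal U$ such that $w$ is $x-v$ truncated to $[-1,1]^q$. Let $\bar v$ be $v$ truncated to $[-2,2]^q$. Then $x_j-w_j=\bar v_j1\{\bar v_jx_j>0\}$.

If $v_j\ne\bar v_j$, then $w_j=-\operatorname{sign}v_j$. Hence $\bar v\cdot(w-h)\ge v\cdot(w-h)=0$. Writing $v'_j=\bar v_j|\bar v_j|$ and using $|m_j|\le1-c$, we get
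$$c|\bar v|^2+\tfrac12v'\cdot u\le|x-w|^2=\bar v\cdot(x-w)\le\bar v\cdot u-\bar v\cdot(h-m).\tag{16}$$

Round $\bar v$ to a grid of mesh $\delta$, which changes (16) by $O(\delta q)$. The rounded vector is determined by the position of $v$ relative to $Cq/\delta$ hyperplanes in $\mathcal U$. It therefore takes at most $(C/\delta^2)^{\delta q}$ values.

The exponential moment bounds for $u$ and $h-m$ show that the maximum over these values of
$$(\bar v-\tfrac12v')\cdot u-\bar v\cdot(h-m)-\tfrac c2|\bar v|^2$$
has expectation at most $C\{\delta\log(1/\delta)+\varepsilon\}q$. By (15) and (16),
$$E|x-w|^2\le E|\bar v|^2\le C\eta q/K.$$

Lemma 8(i) gives $Eu^T(B^2)^{1/2}u\le Cq$ and $Eu^TBu=\langle B,S\rangle+O(\eta q)$. By the Cauchy–Schwarz inequality,
$$E(w-m)^TB(w-m)=\langle B,S\rangle+O(\sqrt\eta\,q).$$
Also $Q_A(w)=Q_A(h)$.

Round the coordinates of $w$ independently to signs with the same means, and call the resulting law $\nu'$. Since $Q$ is multilinear, $E_{\nu'}Q=EQ(w)$. The rounded vector differs from $x$ in $O(\sqrt\eta\,q)$ coordinates on average. Entropy and $E\log\mu^*$ thus change by $o_\eta q$, so (14) gives $\mathrm{KL}(\nu'\|\mu^*)\le o_\eta q$. The lemma follows from the variational inequality $\log E_{\mu^*}e^Q\ge E_{\nu'}Q-\mathrm{KL}(\nu'\|\mu^*)$. ∎

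### B.3 Proof of Theorem 1

Let $Q$ minimize $\Gamma$ over $\mathcal Q$, and let $\widehat\mu\propto\mu^*e^Q$. Since $\Gamma(Q)\le\Gamma(0)=0$ and $\eta$ is arbitrary, Lemma 10 gives
$$\Gamma(Q)=o_P(q),\qquad|b|=o_P(q),\qquad\|A\|_*\le o_\eta q\ \text{ whp}.\tag{17}$$
The derivative of $t\mapsto\Gamma(tQ)$ at $t=1$ is nonpositive, so $E_{\widehat\mu}Q\le E_nQ$. Hence
$$\mathrm{KL}(\widehat\mu\|\mu^*)\le-\Gamma(Q)=o_P(q).\tag{18}$$
It remains to control the eigenvalues of $F$ of moderate size.

*The conditional distributions nearly agree.* Put $a=\theta^*+J^*x$ and $d=Fu+b$. Given the other coordinates, $x_j$ has mean $\tanh a_j$ under $\mu^*$ and $\tanh(a_j+d_j)$ under $\widehat\mu$. Therefore
$$E_{\widehat\mu}\sum_j\{\tanh(a_j+d_j)-\tanh a_j\}\tanh d_j=E_{\widehat\mu}\sum_j(x_j-\tanh a_j)\tanh d_j.\tag{19}$$

Let $B^\circ=\operatorname{off}B$, and for a fixed vector $v$ define
$$f_v(x)=\sum_j(x_j-\tanh a_j)\tanh\{(B^\circ u)_j+v_j\}.$$
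Truncate $Au+b\in\mathcal U$ to $[-K^2,K^2]^q$ and round it to mesh $\delta$. The result $v(x)$ takes at most $(CK^2/\delta^2)^{\delta q}\le e^{C\eta q/K}$ values.

The sum on the right of (19) is within $o_\eta q$ of $f_{v(x)}(x)$. Indeed, $\sum_j|B_{jj}|\le\|A\|_*\le o_\eta q$, and at most $Cq/K^2$ coordinates of $B^\circ u$ exceed $K^2/2$ in modulus.

Taylor expansion gives vectors $p,p'$, depending on $x$ and with bounded entries, such that
$$|f_v(x)-f_v(x^j)|\le C\Big\{1+|(J^*p)_j|+|(B^\circ p')_j|+\sum_k(J_{jk}^{*2}+B_{jk}^2)\Big\}.$$
Since $\|B\|_F^2\le Kq$, the sum over $j$ is at most $CKq$.

We use Theorem 1.5 of Chatterjee (2007). Let $(x,x')$ be exchangeable and $G$ antisymmetric, with $f(x)=E\{G(x,x')\mid x\}$. If $\frac12E\{|f(x)-f(x')|\,|G(x,x')|\mid x\}\le V$, then $P(|f|>t)\le2e^{-t^2/(2V)}$.

Obtain $x'$ by resampling a uniformly chosen coordinate $j$ under $\mu^*$, and take $G=q(x_j-x_j')\tanh\{(B^\circ u)_j+v_j\}$. This gives $E_{\mu^*}\exp\{f_v^2/(CKq)\}\le3$. By (18) and the variational inequality,
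$$E_{\widehat\mu}\max_vf_v^2\le CKq\{\eta q/K+o_P(q)\}.$$

Since $\eta$ is arbitrary, (19) is $o_P(q)$. The terms on its left side are nonnegative, and $|a|^2\le Cq$. Hence, for every $\varepsilon_2>0$,
$$E_{\widehat\mu}\#\{j:|d_j|>\varepsilon_2\}=o_P(q).\tag{20}$$

*Few eigenvalues are large.* Fix $\varepsilon_1>0$. Suppose the eigenvectors of $F$ with eigenvalues exceeding $\varepsilon_1$ in modulus span a space $\mathcal V$ of dimension at least $\varepsilon_1q$.

For $|T|\le\varepsilon_2q$ with $\varepsilon_2<\varepsilon_1/2$, let $P_T$ project onto $\{Fv:v\in\mathcal V,\ v_T=0\}$. Its rank is at least $\varepsilon_1q/2$. We have $(Fv)\cdot u=v\cdot d-v\cdot b$ and $|v|\le|Fv|/\varepsilon_1$. So there is a vector $c_T$, not depending on $x$, such that
$$|P_Tu-c_T|\le\varepsilon_2\sqrt q/\varepsilon_1\tag{21}$$
whenever $|d_j|\le\varepsilon_2$ outside $T$. By (20), with $\widehat\mu$-probability at least $1/2$, (21) holds for some $T$.

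Now apply (F1) to $\mu^*$. Outside an event of probability $e^{-q}$ we have $|\chi|^2\le Cq$. Given such a $\chi$, all but $\varepsilon_1q/4$ of the independent coordinates have variance at least $c(\varepsilon_1)$. The conditional mean of $|P_Tu-c_T|^2$ is then at least $c(\varepsilon_1)\varepsilon_1q/4$.

By Talagrand's convex concentration inequality, for small $\varepsilon_2$ the event (21) has $\mu^*$-probability at most $e^{-c'(\varepsilon_1)q}$. After decreasing $\varepsilon_2$, the union over $T$ is still exponentially unlikely. This contradicts (18).

Thus whp fewer than $\varepsilon_1q$ eigenvalues exceed $\varepsilon_1$ in modulus. By (17),
$$\|F\|_*\le\varepsilon_1q+K_\eta\varepsilon_1q+o_\eta q.$$
Letting first $\varepsilon_1$ and then $\eta$ tend to zero gives $\|F\|_*+|b|=o_P(q)$.

*Conclusion.* Whp $Q$ is interior to $\mathcal Q$. By convexity it minimizes $\Gamma$ globally, so $\widehat\mu$ is the MLE. Since $\widehat J=J^*+F$, (10) gives (6). Next,
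$$\log(\widehat\mu/\mu^*)=Q-E_nQ-\Gamma(Q)$$
has mean $o_P(q)$ both under the sample and under $\mu$. So (7) and (8) pass from $\mu^*$ to $\widehat\mu$.

For large $R$, the constraint $\|J^*+F\|\le R$ defines a convex set that whp contains $Q=0$. The same argument applies to its intersection with $\mathcal Q$. In that case $\|F\|_F^2\le2R\|F\|_*=o_P(q)$, which proves the last assertion. ∎
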